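\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\def\bH{{\bf H}}
\def\hH{\widehat{\bf H}}
\def\bD{{\bf D}}
\def\bG{{\bf G}}
\def\bI{{\bf I}}
\def\bF{{\bf F}}
\def\bX{{\bf X}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\cQ{\mathcal{Q}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\begin{document}
\title{A Nearly Linear Time Solver for Fully Coupled Cahn-Hilliard-Navier-Stokes Jacobians with Bounded Mesh P\'eclet Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We construct a deterministic solver for the Jacobian systems of fully coupled convex splitting finite element schemes for the Cahn-Hilliard-Navier-Stokes equations with matched densities. On a quasi-uniform mesh with $N$ vertices it reaches the tolerance $\delta$ in $O(N\Lambda L)$ exact arithmetic operations in two dimensions and $O(N(\Lambda L)^3\log N)$ in three. Here $L=\log N\log(\Lambda N)+\log(1/\delta)$, and $\Lambda$ is an explicit sum of numbers of mesh P\'eclet type. For a stabilized equal order scheme with vertex quadrature, $\Lambda$ is at most one plus the smaller of the cell Reynolds number and the Courant number, whatever the interfacial width, mobility, surface tension and Newton iterate may be. For the Taylor-Hood scheme with exact integration, $\Lambda$ is bounded under explicit resolution conditions. The solver applies to every local block matrix whose off-diagonal blocks are bounded and whose symmetric part dominates the graph Laplacian. This includes the stabilized Oseen equations with an arbitrary wind of bounded cell Reynolds number.
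\end{abstract}

\section{Introduction}\label{sec:Intro}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded connected Lipschitz polygon or polyhedron. A mixture of two incompressible fluids of equal density, with phase field $\phi$ and velocity $u$, has the energy
\[
 \int_\Omega\Big(\frac12|u|^2+\frac{\sigma}{4\varepsilon}(\phi^2-1)^2+\frac{\sigma\varepsilon}{2}|\nabla\phi|^2\Big)dx,
\]
where $\varepsilon>0$ is the interfacial width and $\sigma>0$ measures the surface tension. This energy is dissipated by the Cahn-Hilliard-Navier-Stokes system
\begin{subequations}\label{eq:CHNS}
\begin{align}
 \partial_tu+(u\cdot\nabla)u-\eta\Delta u+\nabla p&=-\sigma\phi\nabla\mu,& \Div u&=0,\\
 \partial_t\phi+\Div(\phi u)&=m\Delta\mu,& \mu&=\varepsilon^{-1}(\phi^3-\phi)-\varepsilon\Delta\phi,
\end{align}
\end{subequations}
with $u=0$ and $\partial_n\phi=\partial_n\mu=0$ on $\partial\Omega$. The viscosity $\eta$ and the mobility $m$ are positive constants. Convex splitting \cite{Eyre} gives schemes for such systems that are stable for every time step (cf.\ \cite{DFW}, and \cite{KSW} for a related scheme). The price is a nonsymmetric linear system in all four fields at each Newton iteration.

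For the Cahn-Hilliard equation alone, Brenner, Diegel and Sung \cite{BDS1,BDS2} rescaled the Jacobian system and analyzed a block diagonal preconditioner for the model matrix in which $\phi^2$ is replaced by $1$. They proposed the coupled system \eqref{eq:CHNS} as the next target. Solvers for the coupled system appear in \cite{KW,BKS}, where the evidence for robustness is numerical. Recent convergence results for nonlinear Cahn-Hilliard solvers \cite{LLLQ,ZWC} do not include the flow.

The obstacle is the skew-symmetric part of the Jacobian. Even when the mesh resolves all physical lengths, the convective and capillary terms can exceed the symmetric part by a factor of order $1/h$, where $h$ is the mesh size. This difficulty is already present in the Oseen equations. There, augmented Lagrangian methods \cite{BO,FMW} perform very well, but we know of no proof of nearly linear cost for a general wind and a Reynolds number of order $1/h$. Nested dissection \cite{George} costs $O(N^{3/2})$ for $d=2$ and $O(N^2)$ for $d=3$. The rank estimates behind hierarchical matrix methods \cite{BH,Beb,Borm} deteriorate as convection becomes dominant; see \cite{LeBorne} for constant convection. The nearly linear time solvers for directed Laplacians \cite{Cohen} cover scalar upwind schemes, but they rely on a sign structure that these systems do not have.

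Our goal is a solver with a proof of nearly linear cost in this regime. We use only two properties of the suitably scaled Jacobian: its off-diagonal blocks are local and bounded by a number $\Lambda$, and its symmetric part dominates the graph Laplacian of the mesh. Theorem~\ref{thm:Main} shows that on a quasi-uniform mesh with $N$ vertices every consistent system with these properties can be solved to tolerance $\delta$ in at most
\begin{equation}\label{eq:Work}
 \begin{cases} CN\Lambda L&\text{if }d=2,\\ CN(\Lambda L)^3\log N&\text{if }d=3,\end{cases}
 \qquad L=\log N\log(\Lambda N)+\log(1/\delta),
\end{equation}
exact arithmetic operations. The diagonal blocks may be arbitrarily large, and no smoothness of the coefficients is required. Theorem~\ref{thm:CHNS} applies this to \eqref{eq:CHNS}, with $\Lambda$ given by \eqref{eq:Lambda}. Both theorems concern linear systems. We do not bound the number of Newton iterations.

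The main new ingredient is a dimension estimate (Theorem~\ref{thm:Dim}). For bounded $\Lambda$, and up to logarithms, the local solutions on a cube that is $\ell$ cells wide can be approximated from a space of dimension $\ell^{(d-1)/2}$. This is the square root of the size of a separator. Dense linear algebra in such a space costs $\ell^{3(d-1)/2}$, which is at most the volume $\ell^d$ of the cube precisely when $d\le3$.

The proof starts from the combination of Caccioppoli and Poincar\'e inequalities on concentric layers used by Bebendorf and Hackbusch \cite{BH}. In our setting that argument gives the dimension $\ell^{d/2}$, which is too large. We gain the missing factor by following the growth of a determinant across many thin layers. Determinants of this kind are familiar from the study of harmonic functions of polynomial growth \cite{CM,Li,Kleiner}. The solver itself is related to the local spectral spaces of \cite{BL} and to the nested bases of \cite{Borm,MHDY}.

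Section~\ref{sec:MFEM} describes the schemes and derives the two properties of their Jacobians. The dimension estimate is proved in Section~\ref{sec:Dim}, and the solver is constructed and analyzed in Section~\ref{sec:Solver}. Section~\ref{sec:Concl} discusses what remains open.

\section{A Mixed Finite Element Method}\label{sec:MFEM}
Let $\mathcal T_h$ be a quasi-uniform simplicial triangulation of $\Omega$ with maximal diameter $h$. Its vertex set is $\cN$, and $N=|\cN|\approx h^{-d}$. Constants $C,c>0$ depend only on $\Omega$, the regularity of the mesh and the block size $n$ introduced below. We write $S_h$ for the continuous piecewise linear functions, $(\cdot,\cdot)$ for the $L^2$ inner product, and $(\cdot,\cdot)_h$ for its approximation by the vertex rule on each element.

Let $\tau>0$ be the time step, let $u^0$ and $\phi^0\in S_h$ be the fields at the previous time, and put
\[
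 \eta_*=\eta+h^2/\tau .
\]
We allow three independent choices in the discretization.
\begin{enumerate}
\item[(a)] The velocity space $X_h\subset H^1_0(\Omega)^d$ consists either of piecewise quadratics, with $\alpha=0$ (Taylor-Hood), or of piecewise linears, with the pressure stabilization parameter $\alpha=h^2/\eta_*$ (cf.\ \cite{BrP}). In the first case we assume that each element has a vertex inside $\Omega$.
\item[(b)] The coupling form is either $\mathsf c(v,\nu)=-(\phi^0v,\nabla\nu)$ or $\mathsf c(v,\nu)=(v\cdot\nabla\phi^0,\nu)_h$.
\item[(c)] The product $\langle\cdot,\cdot\rangle$ is either $(\cdot,\cdot)$ or $(\cdot,\cdot)_h$.
\end{enumerate}
The first alternatives give the usual Galerkin method. The first alternative in (b) conserves mass exactly, while the second in general does not. For a wind $w\in X_h$, normally $w=u^0$, define
\[
 a(u,v)=\tau^{-1}(u,v)+\eta(\nabla u,\nabla v),\qquad
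 b(u,v)=\tfrac12\big[((w\cdot\nabla)u,v)-((w\cdot\nabla)v,u)\big].
\]
One time step consists of finding $(u,p,\mu,\phi)\in X_h\times S_h^3$ such that
\begin{subequations}\label{eq:Scheme}
\begin{align}
 a(u,v)+b(u,v)+(\nabla p,v)-\sigma\mathsf c(v,\mu)&=\tau^{-1}(u^0,v),\\
 \alpha(\nabla p,\nabla q)-(u,\nabla q)&=0,\\
 \tau^{-1}\langle\phi-\phi^0,\nu\rangle+\mathsf c(u,\nu)+m(\nabla\mu,\nabla\nu)&=0,\label{eq:SchemeC}\\
 \varepsilon(\nabla\phi,\nabla\psi)+\varepsilon^{-1}\langle\phi^3-\phi^0,\psi\rangle-\langle\mu,\psi\rangle&=0
\end{align}
\end{subequations}
for all $\Psi=(v,q,\nu,\psi)\in X_h\times S_h^3$.

Multiply the last two equations by $\sigma$ and $\sigma/\tau$. A Newton correction $\Phi=(u,p,\mu,\phi)$ then satisfies
\begin{equation}\label{eq:Jac}
 \cB(\Phi,\Psi)=\mathcal R(\Psi)\qquad\forall\,\Psi\in X_h\times S_h^3,
\end{equation}
where $\mathcal R$ is a given linear functional and
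\begin{align*}
 \cB(\Phi,\Psi)={}&a(u,v)+\alpha(\nabla p,\nabla q)+\sigma m(\nabla\mu,\nabla\nu)
  +\frac{\sigma\varepsilon}{\tau}(\nabla\phi,\nabla\psi)+\frac{\sigma}{\tau\varepsilon}\langle W\phi,\psi\rangle\\
 &+b(u,v)+\big[(\nabla p,v)-(u,\nabla q)\big]+\sigma\big[\mathsf c(u,\nu)-\mathsf c(v,\mu)\big]
  +\frac\sigma\tau\big[\langle\phi,\nu\rangle-\langle\mu,\psi\rangle\big].
\end{align*}
The coefficient $W\ge0$ is three times the square of the current phase field iterate. The first line of $\cB$ is symmetric and the second is skew-symmetric. We measure $\Phi$ by
\[
 \|\Phi\|_0^2=\eta_*\|u\|_{L^2}^2+\frac{h^2}{\eta_*}\|p\|_{L^2}^2+\sigma m\|\mu\|_{L^2}^2+\frac{\sigma\varepsilon}{\tau}\|\phi\|_{L^2}^2,
 \qquad |\Phi|_1=\|\nabla\Phi\|_0 .
\]

The parameters will enter the cost only through
\begin{equation}\label{eq:Lambda}
 \Lambda=1+\frac{h\|w\|_{L^\infty}}{\eta_*}+\Lambda_a+\Lambda_b+\Lambda_c .
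\end{equation}
Each of $\Lambda_a,\Lambda_b,\Lambda_c$ is zero if the second alternative is taken in the corresponding choice. For the first alternatives,
\[
 \Lambda_a=\frac{h\|\Div w\|_{L^\infty}}{\eta_*},\qquad
 \Lambda_b=h\|\phi^0\|_{L^\infty}\Big(\frac{\sigma}{m\eta_*}\Big)^{1/2},\qquad
 \Lambda_c=\frac{h^2}{(\tau m\varepsilon)^{1/2}}+\frac{h^2\|W\|_{L^\infty}}{\varepsilon^2}.
\]

\begin{rem}\label{rem:Lambda}
With the second alternatives throughout,
\[
 \Lambda\le1+\min\big(h\|w\|_{L^\infty}/\eta,\ \tau\|w\|_{L^\infty}/h\big),
\]
regardless of $\varepsilon$, $m$, $\sigma$, $\phi^0$ and $W$. If in addition convection is absent or treated explicitly, then $\Lambda=1$ for all values of all parameters. With the first alternatives, $\Lambda$ is bounded if $w$, $\Div w$, $\phi^0$ and $W$ are bounded and $h\lesssim\min(\varepsilon,\eta,(m\eta/\sigma)^{1/2},(\tau m\varepsilon)^{1/4})$. No upper bound on $\tau$ is needed.
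\end{rem}

We now isolate the structure of \eqref{eq:Jac}. For a vector $U:\cN\to\R^n$ and a set $A\subset\R^d$, let $\|U\|_A$ be the Euclidean norm of the values of $U$ at the vertices in $A$, let $\|U\|=\|U\|_\cN$, and let
\[
 \cE(U;A)=\sum_{\text{edges }xy:\ x,y\in A}|U(x)-U(y)|^2 .
\]
Distances between points of $\R^d$ are measured in the maximum norm, and matrix norms are spectral norms.

\begin{defn}\label{def:Diss}
Let $\Lambda\ge1$. A matrix $\bH=(\bH_{xy})_{x,y\in\cN}$ with real $n\times n$ blocks is \emph{$\Lambda$-dissipative} if
\begin{align}
 &\bH_{xy}=0\ \text{ for }|x-y|>h,\qquad \|\bH_{xy}\|\le\Lambda\ \text{ for }x\ne y,\label{eq:A1}\\
 &U\cdot\bH U\ge\cE(U;\cN)\qquad\text{for all }U.\label{eq:A2}
\end{align}
\end{defn}

\begin{prop}\label{prop:Jac}
Let $\Lambda$ be given by \eqref{eq:Lambda}. In $O(N)$ operations, \eqref{eq:Jac} can be rewritten as a system $\bH U=f$ in which $\bH$ is $C\Lambda$-dissipative and $n$ is bounded in terms of the mesh regularity. The solutions of the two systems correspond through a linear map $U\mapsto\Phi(U)$ that can be evaluated in $O(N)$ operations, and
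\begin{alignat}{2}
 c\Lambda^{-2}|\Phi(V)|_1^2&\le\min(V\cdot\bH V,\|V\|^2)&\qquad&\text{for all }V,\label{eq:Norm1}\\
 \|U\|&\le Ch^{-1}\|\Phi(U)\|_0&&\text{for every solution }U.\label{eq:Norm2}
\end{alignat}
\end{prop}

\begin{proof}
We first make the form coercive in the pressure gradient. Put $\theta^2=\gamma h^2/\eta_*$, where $\gamma\in(0,1]$ is chosen below, and let $|\Phi|_\theta$ be $|\Phi|_1$ with the pressure weight $h^2/\eta_*$ replaced by $\theta^2$. The inverse inequality gives
\begin{equation}\label{eq:Inv}
 c\eta_*\|\nabla v\|_{L^2}^2\le a(v,v)\le C\eta_*h^{-2}\|v\|_{L^2}^2\qquad\forall\,v\in X_h .
\end{equation}
For the stabilized pair we take $\gamma=1$ and $\cB'=\cB$. Then
\begin{equation}\label{eq:Coercive}
 \cB'(\Phi,\Phi)\ge c|\Phi|_\theta^2 .
\end{equation}

For the Taylor-Hood pair we use the test functions of \cite{BeP}. For an edge $e\not\subset\partial\Omega$, let $t_e$ be a unit tangent and let $\varphi_e$ be the product of the hat functions of its endpoints. Set $Tq=\sum_e\varphi_e(\partial_{t_e}q)t_e\in X_h$. The $d$ edges of an element at an interior vertex are among these edges, so
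\[
 (\nabla q,Tq)\ge c\|\nabla q\|_{L^2}^2,\qquad\|Tq\|_{L^2}\le C\|\nabla q\|_{L^2}.
\]
Replace $v$ by $v+\theta^2Tq$ on both sides of \eqref{eq:Jac}. This is an invertible change of test functions, and we call the new form $\cB'$.

Let $A^2=a(u,u)+\sigma m\|\nabla\mu\|_{L^2}^2$. From \eqref{eq:Inv}, the identity $b(u,v)=((w\cdot\nabla)u+\frac12(\Div w)u,v)$ and the Friedrichs inequality for $u$, we obtain
\[
 |a(u,Tp)|+|b(u,Tp)|+\sigma|\mathsf c(Tp,\mu)|\le C\Lambda\eta_*^{1/2}h^{-1}A\|\nabla p\|_{L^2}.
\]
(With the vertex rule, $\mathsf c(Tp,\mu)=0$ because $Tp$ vanishes at the vertices.) Hence
\[
 \cB'(\Phi,\Phi)\ge\cB(\Phi,\Phi)+c\theta^2\|\nabla p\|_{L^2}^2-C\Lambda\gamma^{1/2}A\,\theta\|\nabla p\|_{L^2}.
\]
If $\gamma$ is a sufficiently small constant multiple of $\Lambda^{-2}$, Young's inequality again gives \eqref{eq:Coercive}.

Next we change variables. Let $U(x)$ consist of the values at $x$ of
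\[
 h^{d/2-1}\big(\eta_*^{1/2}u,\ \theta p,\ (\sigma m)^{1/2}\mu,\ (\sigma\varepsilon/\tau)^{1/2}\phi\big).
\]
For the Taylor-Hood pair, write $u$ as its linear interpolant plus $\sum_eu_e\varphi_e$, and append $h^{d/2-1}\eta_*^{1/2}u_e$ to the unknowns at one endpoint of $e$. Pad all blocks to a common size $n$. Each entry that is not a degree of freedom (padding or a boundary velocity) is ignored by $\Phi(U)$ and receives the decoupled equation $U_i(x)=0$. Let $\bH$ be the matrix of $\cB'$ together with these equations.

By scaling on each element, $|\Phi(U)|_\theta\le C\|U\|$. Also, $\cE(U;\cN)$ is at most $C|\Phi(U)|_\theta^2$ plus $C$ times the sum of squares of the ignored entries. Thus \eqref{eq:Coercive} gives \eqref{eq:A2} once the system is multiplied by a constant. It also gives \eqref{eq:Norm1}, since $|\Phi|_\theta^2\ge\gamma|\Phi|_1^2$. The ignored entries of a solution vanish, so \eqref{eq:Norm2} follows by scaling.

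Finally, all trial and test functions attached to a vertex are supported in its patch. Hence $\bH_{xy}=0$ unless $x$ and $y$ belong to a common element. Terms computed by the vertex rule contribute only to the diagonal blocks. Up to constants, the other terms of $\cB$ contribute entries of the following sizes:
\begin{itemize}
\item $1$ for $a$ and the three scalar diffusion terms;
\item $h\|w\|_{L^\infty}/\eta_*$ for $b$, and $h/(\theta\eta_*^{1/2})=\gamma^{-1/2}$ for the velocity-pressure coupling;
\item $\Lambda_b$ for $\sigma\mathsf c$, and $\Lambda_c$ for the terms containing $\langle\cdot,\cdot\rangle$.
\end{itemize}
If $q$ is a scaled pressure basis function, then $\theta^2Tq$ is a combination of at most $C$ scaled edge functions with coefficients bounded by $C\gamma^{1/2}$. So the additional terms of $\cB'$ also have entries bounded by $C\Lambda$. This proves \eqref{eq:A1} with $C\Lambda$ in place of $\Lambda$.
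\end{proof}

\section{A Dimension Estimate}\label{sec:Dim}
From here to the end of the proof of Theorem~\ref{thm:Main}, $\bH$ is any $\Lambda$-dissipative matrix and \emph{lengths are measured in units of $h$}. A unit cube then contains at most $C$ vertices.

We need a Poincar\'e inequality. There is a constant $C_P\ge1$ such that, if $\lambda\ge1$, $A\subset\cN$ has diameter at most $\lambda$, and $\sum_{x\in A}U(x)=0$, then
\begin{equation}\label{eq:Poincare}
 \|U\|_A^2\le C\lambda^2\,\cE\big(U;\{x:\dist(x,A)\le C_P\lambda\}\big).
\end{equation}
Indeed, $\|U\|_A\le\|U-\bar U\|_A$ for every constant $\bar U$. Since $\Omega$ is Lipschitz, the elements that touch $A$ lie in a subdomain of $\Omega$ whose diameter and Poincar\'e constant are $O(\lambda)$. The Poincar\'e inequality on this subdomain, applied to the piecewise linear interpolant of $U$, gives \eqref{eq:Poincare}.

Fix $z\in\R^d$ and write $B_r=\{x\in\cN:|x-z|\le r\}$. We first show that a few linear conditions force the energy of a local solution to grow slightly across a thin layer.

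\begin{lem}\label{lem:Layer}
There are constants $C_1,C_2\ge1$ with the following property. For $1\le\lambda\le r$ there exist at most $C(r/\lambda)^{d-1}$ linear functionals such that, if they all vanish at $U$ and $\bH U=0$ on $B_{r+C_2\lambda}$, then
\[
 \cE(U;B_{r+C_2\lambda})\ge\Big(1+\frac1{C_1\Lambda\lambda}\Big)\cE(U;B_r).
\]
\end{lem}

\begin{proof}
Put $r'=r+(C_P+1)\lambda$ and $C_2=2C_P+3$. Let $\chi(x)$ equal $1$ for $|x-z|\le r'$, equal $0$ for $|x-z|\ge r'+\lambda$, and be linear in $|x-z|$ in between. Since $(\chi^2U)\cdot\bH U=0$, \eqref{eq:A2} gives
\[
 \cE(U;B_r)\le(\chi U)\cdot\bH(\chi U)=\sum_{x\ne y}\chi(x)\big(\chi(y)-\chi(x)\big)\,U(x)\cdot\bH_{xy}U(y).
\]
The diagonal blocks have dropped out. In each nonzero term we have $|\chi(y)-\chi(x)|\le1/\lambda$, and both $x$ and $y$ lie in $\Sigma=B_{r'+2\lambda}\setminus B_{r'-\lambda}$. Therefore
\begin{equation}\label{eq:Cacc}
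 \cE(U;B_r)\le C\Lambda\lambda^{-1}\|U\|_\Sigma^2 .
\end{equation}

A grid of spacing $\lambda$ divides $\Sigma$ into at most $C(r/\lambda)^{d-1}$ nonempty cells. As functionals we take the components of the sum of $U$ over each cell. The $C_P\lambda$-neighborhoods of the cells have bounded overlap, and their vertices lie in $B_{r+C_2\lambda}\setminus B_r$. So \eqref{eq:Poincare} yields
\[
 \|U\|_\Sigma^2\le C\lambda^2\big[\cE(U;B_{r+C_2\lambda})-\cE(U;B_r)\big].
\]
Together with \eqref{eq:Cacc}, this proves the lemma.
\end{proof}

Substantial growth requires many layers. The point of the next theorem is that one pays for the conditions of only two of them.

\begin{thm}\label{thm:Dim}
Let $Q$ be an axis-parallel cube with center $z$ and side $\ell\ge1$, and let $K\ge1$. The space $\cH=\{U:\bH U=0\text{ on }B_{2\ell}\}$ has a subspace of codimension at most
\[
 C\big(\ell\min(\ell,\Lambda K)\big)^{(d-1)/2}
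\]
on which $\|U\|_Q^2\le C\ell^2e^{-K}\|U\|^2$.
\end{thm}

\begin{proof}
We first find a subspace of the stated codimension on which
\begin{equation}\label{eq:Decay}
 \cE(U;B_\ell)\le e^{-K}\cE(U;B_{2\ell}).
\end{equation}
Put $\lambda=\big(\ell/(8C_1C_2\Lambda K)\big)^{1/2}$.

Suppose $\lambda<1$, so that $\min(\ell,\Lambda K)\ge c\ell$. Require $U=0$ on $B_{\ell+1}\setminus B_\ell$, which amounts to at most $C\ell^{d-1}$ conditions. The vector $V$ that equals $U$ on $B_\ell$ and vanishes elsewhere satisfies $V\cdot\bH V=0$. Hence $\cE(U;B_\ell)=0$ by \eqref{eq:A2}.

Suppose $\lambda\ge1$, so that $\Lambda K\le\ell$. Let $S=\lceil4C_1\Lambda\lambda K\rceil$ and $r_i=\ell+iC_2\lambda$ for $0\le i\le S$. Then
\[
 r_S\le\ell+8C_1C_2\Lambda K\lambda^2=2\ell .
\]
The quadratic forms $\cE_i=\cE(\cdot\,;B_{r_i})$ increase with $i$. Diagonalizing $\cE_0$ with respect to $\cE_S$ on a complement of the null space of $\cE_S$ in $\cH$, we obtain $\cH=\cH_0\oplus\cH_1$, where
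\[
 \cE_0\le e^{-K}\cE_S\ \text{ on }\cH_0,\qquad
 \cE_0\ge e^{-K}\cE_S>0\ \text{ on }\cH_1\setminus\{0\}.
\]
Thus \eqref{eq:Decay} holds on $\cH_0$, and we must bound $M=\dim\cH_1$.

Let $k_0\le C(\ell/\lambda)^{d-1}$ bound the number of functionals in Lemma~\ref{lem:Layer} for all the radii $r_i$. We may assume $M>k_0$. Let $\Delta_i>0$ be the determinant of $\cE_i$ on $\cH_1$ in a fixed basis. All eigenvalues of $\cE_i$ relative to $\cE_{i-1}$ on $\cH_1$ are at least $1$. By Lemma~\ref{lem:Layer} and the min-max principle, at least $M-k_0$ of them are at least $1+1/(C_1\Lambda\lambda)$. Since $\log(1+t)\ge t/2$ on $[0,1]$,
\[
 MK\ge\log\frac{\Delta_S}{\Delta_0}=\sum_{i=1}^S\log\frac{\Delta_i}{\Delta_{i-1}}
 \ge\frac{S(M-k_0)}{2C_1\Lambda\lambda}\ge2K(M-k_0).
\]
Consequently $M\le2k_0\le C(\ell\Lambda K)^{(d-1)/2}$, as required.

It remains to pass from energy to norm. If $\ell<2C_P$, we require $U=0$ on $Q$. Otherwise we divide the vertices in $Q$ into at most $C$ sets of diameter at most $\ell/(2C_P)$ and require the sum of $U$ over each to vanish. In both cases at most $C$ conditions are added, and \eqref{eq:Poincare} and \eqref{eq:Decay} give
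\[
 \|U\|_Q^2\le C\ell^2\cE(U;B_\ell)\le C\ell^2e^{-K}\|U\|^2. \qedhere
\]
\end{proof}

\begin{rem}
The exponent has a simple heuristic explanation. With unit wind and unit diffusion, a signal that travels a distance $\ell$ is blurred over a width $\ell^{1/2}$. A cross section of the cube therefore carries about $\ell^{(d-1)/2}$ distinguishable signals. Theorem~\ref{thm:Dim} shows that no arrangement of the wind, and no coupling between the components, can carry substantially more.
\end{rem}

\section{A Robust Solver}\label{sec:Solver}
We count arithmetic operations, comparisons and square roots of real numbers. Let $\bD$ be the block diagonal part of $\bH$. Applying \eqref{eq:A2} to vectors supported at one vertex shows that $\|\bD^{-1}\|\le1$. We write the system $\bH U=f$ as
\[
 \hH U=g,\qquad\hH=\bD^{-1}\bH,\qquad g=\bD^{-1}f .
\]
With $\beta=n\Lambda N\ge3$, \eqref{eq:A1} gives the crude bounds
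\begin{equation}\label{eq:Beta}
 \|\bH-\bD\|\le\beta-1,\qquad\|\hH\|\le\beta .
\end{equation}
For a cube $Q$, we denote by $U|_Q$ the vector that equals $U$ in $Q$ and vanishes elsewhere, and by $3Q$, $5Q$, $7Q$ the concentric dilates of $Q$.

We need two lemmas. The first extends Theorem~\ref{thm:Dim} to approximate solutions.

\begin{lem}\label{lem:Approx}
Let $0<\kappa<1$ and let $Q$ be an axis-parallel cube of side $\ell$, where $1\le\ell\le CN$. There is a linear space $\mathcal W$ of dimension at most $C\big(\ell\min(\ell,\Lambda\log(\beta/\kappa))\big)^{(d-1)/2}$ such that
\[
 \dist(U|_Q,\mathcal W)\le\beta^3\big(\|\hH U-tg\|_{5Q}+\kappa\|U\|\big)\qquad\text{for all }U\text{ and all }t\in\R .
\]
\end{lem}

\begin{proof}
Fix a vertex $x_0$, let $z$ be the center of $Q$, and put $B=B_{2\ell}\setminus\{x_0\}\subset5Q$. If $V(x_0)=0$, summation along paths from $x_0$ gives $\|V\|^2\le N^2\cE(V;\cN)$. By \eqref{eq:A2}, the principal submatrix $\bH_{BB}$ is therefore invertible and $\|\bH_{BB}^{-1}\|\le N^2$. Let
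\[
 \bG=\bH_{BB}^{-1}\bD_{BB}=\bI-\bH_{BB}^{-1}(\bH-\bD)_{BB},
\]
extended by zero outside $B$. Then $\|\bG\|\le\beta^3$, and $\hH\bG V=V$ on $B$ for every $V$. Write
\begin{equation}\label{eq:Split}
 U=U_1+t\bG g+\bG(\hH U-tg),\qquad U_1=U-\bG\hH U .
\end{equation}
The last term in the sum has norm at most $\beta^3\|\hH U-tg\|_{5Q}$. Moreover $\|U_1\|\le2\beta^4\|U\|$, and $U_1$ belongs to $\cH'=\{V:\bH V=0\text{ on }B\}$.

The space $\cH$ of Theorem~\ref{thm:Dim} has codimension at most $n$ in $\cH'$. Applying that theorem with $K=C\log(\beta/\kappa)$, we obtain a subspace $\cH''\subset\cH'$, whose codimension obeys the stated bound, on which $\|V\|_Q\le\kappa\|V\|/(2\beta)$. Let $\mathcal W$ be spanned by the restrictions to $Q$ of $\bG g$ and of the orthogonal complement of $\cH''$ in $\cH'$. The orthogonal projection of $U_1$ onto $\cH''$ has norm at most $\beta^3\kappa\|U\|$ on $Q$. The estimate now follows from \eqref{eq:Split}.
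\end{proof}

The space $\mathcal W$ is never computed. The solver instead extracts the low energy directions of a small matrix. An eigenvalue decomposition would serve this purpose, and the next lemma provides a finite substitute. Its determinant bound is of the type used for greedy algorithms in \cite{DPW}.

\begin{lem}\label{lem:Select}
Let $\bF$ be a symmetric positive definite $M\times M$ matrix, and suppose that $y\cdot\bF y\ge\omega|y|^2$ on a subspace of codimension at most $k$, where $\omega>0$. Given $\bF$ and $\omega$, one can compute in $O(M^3)$ operations an orthonormal basis of a space $V$ with $\dim V\le2k$ and
\[
 \dist(y,V)^2\le4M^2\omega^{-1}\,y\cdot\bF y\qquad\forall\,y\in\R^M .
\]
\end{lem}

\begin{proof}
Scale $\bF$ so that $\omega=4M^2$. The eigenvalues of $\bX=(\bI+\bF)^{-1}$ are at most $1$, and at most $k$ of them exceed $(2M)^{-2}$. Perform symmetric Gaussian elimination on $\bX$, with diagonal pivots larger than $1/(2M)$, for as long as such a pivot exists. After $s\ge k$ steps the product of the pivots is a principal minor of $\bX$. By eigenvalue interlacing,
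\[
 (2M)^{-s}\le(2M)^{-2(s-k)}.
\]
So the process stops after at most $2k$ steps.

Let $R$ be the set of remaining indices. The remaining Schur complement equals $((\bI+\bF)_{RR})^{-1}$ and has trace at most $1/2$. Hence $\bF_{RR}\ge\bI$. Set $V=\{v:(\bF v)_R=0\}$, a space of dimension $M-|R|\le2k$. Every $y$ has an $\bF$-orthogonal decomposition $y=v+y'$ with $v\in V$ and $y'$ supported in $R$. Thus $|y'|^2\le y'\cdot\bF y'\le y\cdot\bF y$.
\end{proof}

We can now describe the solver. Enclose $\cN$ in a half-open cube of side $2^J$, with $J\ge0$ minimal. Then $2^{Jd}\le CN$. Repeated bisection gives the cubes of level $j$, which have side $2^j$, for $0\le j\le J$. Given $0<\delta<1$, set
\begin{equation}\label{eq:Tol}
 \zeta=\frac{\delta^2}{16\beta},\qquad\kappa=\zeta\beta^{-8J-1}.
\end{equation}
Each cube $Q$ will receive a space $V_Q$ of vectors supported in $Q$. The orthogonal sum of these spaces over level $j$ is denoted by $Z_j$.

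\begin{enumerate}
\item On level $0$, let $V_Q$ consist of all vectors supported in $Q$.
\item For $j=1,\dots,J$ and each cube $Q$ of level $j$, let $Y_Q$ be the sum of the spaces of its children. On $Y_Q$ form the positive definite quadratic form
\begin{equation}\label{eq:FQ}
 F_Q(y)=\min\big\{\|\hH U-tg\|_{5Q}^2+\kappa^2\|U\|^2:\ t\in\R,\ U\in Z_{j-1},\ U|_Q=y\big\}.
\end{equation}
Obtain $V_Q\subset Y_Q$ by applying Lemma~\ref{lem:Select} to the matrix of $F_Q$ in an orthonormal basis, with $\omega=1/(2\beta^6)$.
\item Return the minimizer $\widetilde U$ of $\|\hH U-g\|^2+\zeta^2\|U\|^2$ over $Z_J$.
\end{enumerate}

\begin{thm}\label{thm:Main}
Let $d\in\{2,3\}$, let $\bH$ be $\Lambda$-dissipative on a quasi-uniform mesh of $\Omega$, and let $U^*$ be any solution of $\bH U=f$. The solver can be carried out with the number of operations in \eqref{eq:Work}, where $C$ depends only on $\Omega$, the mesh regularity and $n$. Its output satisfies
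\begin{equation}\label{eq:Err}
 \|\bD^{-1}(\bH\widetilde U-f)\|\le\delta\|U^*\|,\qquad\cQ(\widetilde U-U^*)^{1/2}\le\delta\|U^*\|
\end{equation}
for every quadratic form $\cQ$ with $0\le\cQ(V)\le\min(V\cdot\bH V,\|V\|^2)$ for all $V$. If $\bH$ is invertible, then also $\|\widetilde U-U^*\|\le\delta(1+\|\bH^{-1}\|)\|U^*\|$.
\end{thm}

\begin{proof}
\emph{Dimensions.} By \eqref{eq:Tol}, $\log(\beta/\kappa)\le CL$. Let $Q$ have level $j\ge1$, and let $\mathcal W$ be the space in Lemma~\ref{lem:Approx}. Applying that lemma to a minimizer in \eqref{eq:FQ}, we find
\[
 \dist(y,\mathcal W)^2\le2\beta^6F_Q(y)\qquad\forall\,y\in Y_Q .
\]
Hence $F_Q(y)\ge\omega\|y\|^2$ on $Y_Q\cap\mathcal W^\perp$, which has codimension at most $\dim\mathcal W$ in $Y_Q$. Since $\dim Y_Q\le nN\le\beta$, Lemma~\ref{lem:Select} gives
\begin{gather}
 \dim V_Q\le k_j:=C\big(2^j\min(2^j,\Lambda L)\big)^{(d-1)/2},\label{eq:kj}\\
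 \dist(y,V_Q)^2\le8\beta^8F_Q(y)\qquad\forall\,y\in Y_Q.\label{eq:Keep}
\end{gather}
The bound \eqref{eq:kj} also holds for $j=0$.

\emph{Accuracy.} Let $\rho_j=\dist(U^*,Z_j)$, so that $\rho_0=0$. The orthogonal projection $U'$ of $U^*$ onto $Z_{j-1}$ satisfies $\|U'\|\le\|U^*\|$ and $\|\hH U'-g\|\le\beta\rho_{j-1}$. Taking $U=U'$ and $t=1$ in \eqref{eq:FQ}, we get
\[
 F_Q(U'|_Q)\le\beta^2\rho_{j-1}^2+\kappa^2\|U^*\|^2 .
\]
Now sum \eqref{eq:Keep} over the cubes of level $j$ that contain a vertex. There are at most $\beta$ of them, so
\[
 \rho_j\le\rho_{j-1}+3\beta^{9/2}\big(\beta\rho_{j-1}+\kappa\|U^*\|\big)\le\beta^7\big(\rho_{j-1}+\kappa\|U^*\|\big).
\]
Thus $\rho_j+\kappa\|U^*\|$ grows by at most a factor $\beta^8$ on each level, and $\beta\rho_J\le\zeta\|U^*\|$ by \eqref{eq:Tol}.

Put $e=\widetilde U-U^*$ and $r=\hH e$. Comparing $\widetilde U$ with the projection of $U^*$ onto $Z_J$, we obtain
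\[
 \|r\|^2+\zeta^2\|\widetilde U\|^2\le2\zeta^2\|U^*\|^2 .
\]
Hence $\|r\|\le\sqrt2\,\zeta\|U^*\|$, which gives the first estimate in \eqref{eq:Err}. It also follows that $\|e-r\|\le4\|U^*\|$. Since $\bH e=\bD r$, we have
\begin{equation}\label{eq:er}
 \bH(e-r)=-(\bH-\bD)r .
\end{equation}
By \eqref{eq:Beta}, this implies $(e-r)\cdot\bH(e-r)\le6\beta\zeta\|U^*\|^2$. Therefore
\[
 \cQ(e)\le2\cQ(e-r)+2\cQ(r)\le(12\beta\zeta+4\zeta^2)\|U^*\|^2\le\delta^2\|U^*\|^2 .
\]
If $\bH$ is invertible, \eqref{eq:er} gives $\|e\|\le(1+\beta\|\bH^{-1}\|)\|r\|$, and the last estimate follows.

\emph{Cost.} The basis vectors are never stored as vectors on the mesh. For each cube $Q$ of level $j$ we keep two small matrices:
\begin{enumerate}
\item[(i)] the coefficients of an orthonormal basis of $V_Q$ in the bases of its children;
\item[(ii)] the matrix of the quadratic form $(U,t)\mapsto\|\hH U-tg\|_Q^2$ on $Z_j\times\R$.
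\end{enumerate}
By \eqref{eq:A1}, the form in (ii) involves only $t$ and the coordinates that belong to the $3^d$ cubes of level $j$ in $3Q$. On level $0$ we use the standard basis, and (ii) costs $O(1)$ operations per cube.

Suppose these data are known on level $j-1$, and let $Q$ have level $j$. The minimizer $U$ in \eqref{eq:FQ} vanishes outside $7Q$. The residual term is the sum of at most $10^d$ stored forms, and $\|U\|^2$ is the sum of squares of the coordinates. So $F_Q$ is a Schur complement of an available positive definite matrix of order $O(k_j)$. (The variable $t$ is omitted if $g=0$ on $5Q$.) Forming $F_Q$ and applying Lemma~\ref{lem:Select} yields (i) in $O(k_j^3)$ operations.

Once (i) is known on all of level $j$, we obtain (ii) for $Q$ by adding the forms of its children and substituting the matrices (i) of the cubes in $3Q$. This again takes $O(k_j^3)$ operations. Step 3 is a linear system of order at most $k_J$, whose matrix and right-hand side are read off from (ii) for the top cube. The vertex values of $\widetilde U$ are recovered by applying the matrices (i) from the top down.

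Level $j$ has at most $CN2^{-jd}$ cubes. By \eqref{eq:kj}, the total cost is at most
\[
 CN\sum_{j=0}^J2^{-jd}k_j^3\le
 \begin{cases}
 CN\sum_{j=0}^J2^{-j/2}\min(2^j,\Lambda L)^{3/2}&\text{if }d=2,\\[3pt]
 CN\sum_{j=0}^J\min(2^j,\Lambda L)^3&\text{if }d=3.
 \end{cases}
\]
The terms of the first sum decrease geometrically on both sides of $2^j=\Lambda L$, so that sum is $O(\Lambda L)$. The second sum is at most $(J+1)(\Lambda L)^3$. This proves \eqref{eq:Work}.
\end{proof}

We return to the original units and to the coupled system.

\begin{thm}\label{thm:CHNS}
Consider any of the discretizations in Section~\ref{sec:MFEM}, with arbitrary positive $\tau$, $\varepsilon$, $m$, $\sigma$, $\eta$ and an arbitrary Newton iterate. Let $\Lambda$ be given by \eqref{eq:Lambda}, let $\Phi$ solve \eqref{eq:Jac}, and let $0<\delta<1$. Then an approximation $\widetilde\Phi$ with
\[
 |\widetilde\Phi-\Phi|_1\le\delta\|\Phi\|_0
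\]
can be computed with the number of operations in \eqref{eq:Work}, where $C$ depends only on $\Omega$ and the mesh regularity.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:Main} with tolerance $\delta'$ to the system in Proposition~\ref{prop:Jac}, and put $\widetilde\Phi=\Phi(\widetilde U)$. By \eqref{eq:Norm1} we may take $\cQ(V)=c\Lambda^{-2}|\Phi(V)|_1^2$. With \eqref{eq:Norm2} this gives $|\widetilde\Phi-\Phi|_1\le C\Lambda h^{-1}\delta'\|\Phi\|_0$. The choice $\delta'=ch\delta/\Lambda$ changes $L$ by at most a constant factor.
\end{proof}

\begin{rem}
The seminorm $|\cdot|_1$ controls $u$, and it controls $p$, $\mu$ and $\phi$ up to constants. The constant in $p$ is immaterial. The means of $\phi$ and $\mu$ are determined, in this order, by taking $\nu=1$ and $\psi=1$ in \eqref{eq:Jac}.
\end{rem}

\begin{rem}[The Oseen equations]
The proofs are unchanged if $\mu$ and $\phi$ are omitted, and one may then take $\tau=\infty$. For the stabilized pair, only the bound on $\|w\|_{L^\infty}$ was used. So the assembled stationary Oseen system, with the convection form $b$ and any bounded wind, is solved within \eqref{eq:Work} with $\Lambda=1+h\|w\|_{L^\infty}/\eta$. The cost is nearly linear for Reynolds numbers up to order $1/h$, with no assumption on the streamlines.
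\end{rem}

\begin{rem}[The nonlinear step]\label{rem:Nonlinear}
Take the first alternative in (b), and replace $\phi^3$ in \eqref{eq:Scheme} by a nondecreasing function $F(\phi)$ with Lipschitz constant $2K_0>0$, as is done for truncated potentials. The familiar stabilized iteration replaces $F(\phi)$ by $K_0\phi+F(\phi_{\rm old})-K_0\phi_{\rm old}$. Each of its steps is a system \eqref{eq:Jac} with $W=K_0$.

Let $\xi$ be the difference of two inputs and $\Phi$ the difference of the exact outputs. Write $|\cdot|_*$ for the norm of $\langle\cdot,\cdot\rangle$, and put
\[
 E=a(u,u)+\sigma m\|\nabla\mu\|_{L^2}^2+\frac{\sigma\varepsilon}\tau\|\nabla\phi\|_{L^2}^2,\qquad
 \Gamma=\frac{\tau\big(m+\tau\sigma\|\phi^0\|_{L^\infty}^2\big)}{\varepsilon^3}.
\]
Testing the difference of the equations with $\Phi$, and that of \eqref{eq:SchemeC} with $\phi$, gives
\[
 E+\frac{\sigma K_0}{\tau\varepsilon}|\phi|_*^2\le\frac{\sigma K_0}{\tau\varepsilon}|\xi|_*|\phi|_*,\qquad
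 \frac{\sigma}{\tau\varepsilon}|\phi|_*^2\le\frac12\Gamma^{1/2}E .
\]
The iteration therefore contracts globally with the factor $K_0/(K_0+2\Gamma^{-1/2})$. This rate is uniform when $K_0$ and $\Gamma$ are bounded. Unlike Theorem~\ref{thm:CHNS}, it deteriorates for large time steps.
\end{rem}

\section{Concluding Remarks}\label{sec:Concl}
We have shown that the fully coupled Cahn-Hilliard-Navier-Stokes Jacobians on quasi-uniform meshes can be solved in nearly linear time in two and three dimensions when the number $\Lambda$ in \eqref{eq:Lambda} is bounded. The solver uses only the properties in Definition~\ref{def:Diss}. To treat another coupled model it is therefore enough to verify \eqref{eq:A1} and \eqref{eq:A2}. For any $\Lambda$, the sums in the proof of Theorem~\ref{thm:Main} never exceed the order of the cost of nested dissection.

These are complexity results in exact arithmetic. The thresholds in \eqref{eq:Tol} are far below standard machine precision, and we have neither analyzed rounding errors nor carried out numerical experiments. A practical choice of thresholds, an extension to locally refined meshes, and a bound on the number of nonlinear iterations that is independent of the quantity $\Gamma$ in Remark~\ref{rem:Nonlinear} remain open.

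\end{document}
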